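# Necessary and Sufficient Conditions for the Global Convergence of a Super Halley's Family for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Barrada, Benkhouya, Lahmer and Chana introduced a family (Bp), p = 0, 1, 2, …, of third-order methods for a simple root α of f. They proved monotone convergence when $0\le L_f<1$, where $L_f=ff''/f'^2$, and the iteration function is increasing. We replace this theorem by exact criteria. Let $f\in C^3$ satisfy $f'\ne0$ and $f'f'''\le\frac32f''^2$ on a compact interval centred at α. Then all the methods converge from every point of the interval, without leaving it, if and only if $-2\le L_f\le\frac12$. The constant 3/2 cannot be increased. More generally, we determine all continuous weights V with V(0) = 1 for which $x-V(L_f)f/f'$ converges monotonically, or reduces the error at every step, on the class $-a\le L_f\le b$, $f'f'''\le kf''^2$. For convex or concave $C^2$ functions and each fixed p, we find the optimal bounds on $L_f$ for the iteration clipped to the interval, with no condition on a third derivative.**

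***Index Terms*—Nonlinear equations, Super Halley's method, Global convergence, Schwarzian derivative, Optimal constants, Third order method**

## I. Introduction

Solving a scalar equation

$$f(x)=0 \tag{1}$$

is a basic task of scientific computing. A simple root α is usually approximated by a one-point process $x_{n+1}=F(x_n)$. Many classical iteration functions have the form studied by Gander [2],

$$F_V(x)=x-V(L_f(x))\frac{f(x)}{f'(x)},\qquad L_f=\frac{ff''}{f'^2}. \tag{2}$$

The weight $V=1$ gives Newton's method. The weights $1+\ell/2$, $2/(2-\ell)$ and $(2-\ell)/(2-2\ell)$ give the methods of Chebyshev, Halley and Super Halley.

Global convergence is usually obtained from a bound on $L_{f'}=f'f'''/f''^2$. Halley's method converges monotonically if $L_{f'}\le3/2$, that is, if the Schwarzian derivative is nonpositive [3]–[5]. For Euler's method the bound is $L_{f'}\le0$ [4]. For Chebyshev's method it is $L_{f'}\le3$, together with $L_f>-2$ [6], [7]. Super Halley's method is treated in [8]–[10] under conditions on both $L_f$ and $L_{f'}$. Recently, Mukasa [11] gave a new weight with monotone convergence when $f''\ne0$, $L_f\ge-9/2$ and $L_{f'}\le3/2$. These are sufficient conditions, each attached to a particular method.

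Barrada et al. [1] embedded Super Halley's method in a family (Bp) with iteration functions $F_p$. Their global result [1, Theorem 2] gives monotone convergence if $f\in C^4$, $f'\ne0$, $f''\ne0$, $0\le L_f<1$ and $F_p$ is increasing. These hypotheses allow starting points on only one side of α. They also fail for every p when $f'(\alpha)f'''(\alpha)>0$, as for $e^x-1$ (see Theorem 5).

In this paper we find exact conditions.

- Theorem 1 characterizes the weights that are monotone, or that reduce the error, on each class defined by bounds on $L_f$ and an upper bound on $L_{f'}$.
- Theorem 2, the main result, concerns an individual function with nonpositive Schwarzian derivative on an interval centred at α. The whole family converges there if and only if $-2\le L_f\le1/2$.
- Theorem 3 is an exact criterion for each odd p when $f'f'''\le0$.
- Theorem 4 treats convex or concave functions, for each p and with iterates clipped to the interval. It removes the hypothesis on $F_p$ and contains [1, Theorem 2].
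- Theorem 5 identifies the functions to which the theorem of [1] applies for all p.

## II. The iterative process

The point $x-v f(x)/f'(x)$ is a zero of the second-degree Taylor polynomial of f at x exactly when $v=1+\ell v^2/2$, where $\ell=L_f(x)$. The method (Bp) of [1] applies p fixed-point steps to this equation, starting from Super Halley's weight:

$$V_0(\ell)=\frac{2-\ell}{2(1-\ell)},\qquad V_{p+1}(\ell)=1+\frac\ell2V_p(\ell)^2,\qquad F_p=F_{V_p}. \tag{3}$$

For $\ell\le1/2$, the least positive solution of the equation is Euler's weight

$$E(\ell)=\frac{2}{1+\sqrt{1-2\ell}}.$$

Throughout, I is a nondegenerate compact interval, $f\in C^2(I)$, $f'\ne0$ on I, and $f(\alpha)=0$ with $\alpha\in I$. A weight is a continuous function V with $V(0)=1$. We use the following terms.

- A method *converges on I* if, for every $x_0\in I$, the iterates are defined, stay in I and tend to α.
- It is *monotone* if $0\le (F_V(x)-\alpha)/(x-\alpha)<1$ for all $x\in I\setminus\{\alpha\}$.
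- It is *error-reducing* if $|F_V(x)-\alpha|<|x-\alpha|$ for all such x.
- The *clipped* iteration replaces an iterate that falls outside I by the nearest endpoint of I.

## III. Analysis of convergence

### A. Error equation

For smooth f the methods (Bp) have order at least three [1, Theorem 1]. Far from the root we use instead the identity

$$\frac{F_V(x)-\alpha}{x-\alpha}=1-\frac{V(L_f(x))}{W_f(x)},\qquad W_f(x)=\frac{(x-\alpha)f'(x)}{f(x)}>0. \tag{4}$$

Thus a method is monotone exactly when $0<V(L_f)\le W_f$. It is error-reducing exactly when $0<V(L_f)<2W_f$.

**Lemma 1.** *Let $\sigma>0$. Put $N(x)=x-\alpha$ for $x\ge\alpha$ and $N(x)=\sigma(\alpha-x)$ for $x<\alpha$. If $N(F_V(x))<N(x)$ on $I\setminus\{\alpha\}$, the clipped iteration tends to α from every $x_0\in I$.*

*In particular, a monotone method converges on I. An error-reducing method converges with no clipping if $2\alpha-x_0\in I$, and with at most one clipping otherwise.*

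*Proof:* The clipped map G is continuous, and $N(G(x))\le N(F_V(x))$. Hence $N(x_n)$ decreases to a limit ν. A cluster point x satisfies $N(G(x))=N(x)=\nu$, so $x=\alpha$ and $\nu=0$.

Now take $\sigma=1$. Monotone iterates stay between $x_0$ and α. Error-reducing iterates stay between $x_0$ and $2\alpha-x_0$. If an error-reducing step from $x_n$ is clipped, then α lies between $x_n$ and $x_{n+1}$, and $|x_{n+1}-\alpha|<|x_n-\alpha|$. So $2\alpha-x_{n+1}\in I$, and no further clipping occurs. ■

### B. Two auxiliary lemmas

The first lemma describes the weights (3). Their increase with p for $\ell\ge0$ is [1, Lemma 2]. For $\ell<0$ we use the standard analysis of the period-two orbit of a quadratic map.

**Lemma 2.**

*(a) For $0<\ell<1$ we have $1<V_0<V_1<\cdots$ and $V_p'\ge1/2$. If $\ell\le1/2$, then $V_p<E\le2$ and $V_p\to E$. If $\ell>1/2$, then $V_p\to\infty$.*

*(b) Let $\ell=-s$ with $0<s\le2$. Then $0<V_p<1$. If $s\le3/2$, then $V_p\le V_0$. If $s>3/2$, then $V_p\le\max\{V_0,M(s)\}$ and $V_{2j}\to M(s)$, where*

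$$M(s)=\frac{1+\sqrt{2s-3}}{s}.$$

*(c) For odd p, the weight $V_p$ has a largest negative zero $-a_p$, and $0<V_p<E$ on $(-a_p,0)$. The numbers $a_1>a_3>\cdots$ exceed 2 and tend to 2.*

*Proof:* Direct calculation gives

$$V_1-V_0=\frac{\ell^3}{8(1-\ell)^2},\qquad E-V_0=\frac{\ell(E-1)^2}{2(1-\ell)}. \tag{5}$$

Put $T(v)=1+\ell v^2/2$, so that $V_{p+1}=T(V_p)$ and $T(E)=E$.

(a) The map T increases on $[0,\infty)$. By (5), the sequence $(V_p)$ increases, and it stays below E if $\ell\le1/2$. A finite limit is a fixed point of T, and T has none when $\ell>1/2$. The bound on the derivative follows from

$$V_0'=\frac1{2(1-\ell)^2},\qquad V_{p+1}'=\tfrac12V_p^2+\ell V_pV_p'. \tag{6}$$

Now let $\ell=-2c<0$. Then T decreases on $[0,\infty)$, and $E<V_0<1$. Moreover,

$$T(T(v))-v=(T(v)-v)\,Q(v),\qquad Q(v)=c^2v^2-cv+1-c.$$

Here $T(v)-v<0$ for $v>E$, and $Q(E)=2-\sqrt{1+4c}$.

(b) For $c\le1$, T maps $(0,1)$ into itself. Hence $0<V_{2j+1}<E<V_{2j}<1$. If $c\le3/4$, then $Q\ge0$ and $(V_{2j})$ is nonincreasing.

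If $c>3/4$, then $Q(E)<0$ and the larger zero of Q is $M=M(2c)\le1$. The increasing map $T\circ T$ moves the points of $(E,M)$ up and those of $(M,1]$ down. So $V_{2j}$ tends monotonically to M.

(c) We have $V_1<E$ for $\ell<0$, and $V_1\to-\infty$ as $\ell\to-\infty$. So $a_1$ exists, and $a_1>2$ by (b).

Suppose that $a_p>2$ and $0<V_p<E$ on $(-a_p,0)$. Then $V_{p+1}>E$ and $V_{p+2}<E$ there. At $\ell=-a_p$ we get $V_{p+1}=1$ and $V_{p+2}=1-a_p/2<0$. Together with (b), this gives $2<a_{p+2}<a_p$ and completes the induction.

Finally, suppose that $a_p>2c>2$ for all odd p. At $\ell=-2c$, every $V_{2j}$ then lies in $(E,c^{-1/2})$. The convex function Q is negative at E and at $c^{-1/2}$, where it equals $1-\sqrt c$. Therefore $T(T(v))>v$ on $(E,c^{-1/2}]$. The sequence $(V_{2j})$ would increase to a fixed point of $T\circ T$ in this interval, which is impossible. ■

The second lemma finds the least possible value of $W_f$ when $L_f(x)$ is known. For $a>0$, $b\ge0$ and real k, let $\mathcal F(a,b,k)$ be the class of functions as in Section II, each on its own interval, such that

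$$f\in C^3,\qquad -a\le L_f\le b,\qquad f'f'''\le kf''^2 .$$

For $k=\infty$ we require only $f\in C^2$ and $-a\le L_f\le b$.

Put $\mu=k-2$, and call ℓ *regular* if $k<\infty$ and $1+\mu\ell>0$. Let $J=[-a,b]$ if $k\ge2$. If $k<2$, let J be the interval of regular points of $[-a,b]$. For finite k set

$$q_\ell(t)=\bigl(1+\mu\ell(1-t)\bigr)^{1/\mu},$$

which means $e^{\ell(1-t)}$ if $\mu=0$. For $\ell\in J$ define $\gamma_\ell$ on $[0,1]$ as follows.

- If $k=\infty$, then $\gamma_\ell(t)=t^a$.
- If $k<\infty$ and $1+\mu\ell\ge0$, then $\gamma_\ell=q_\ell$.
- If $k<\infty$ and $1+\mu\ell<0$, then $\ell<0$ and $a\mu>1$. Put $t_0=\dfrac{a(1+\mu\ell)}{\ell(a\mu-1)}\in(0,1]$. Let $\gamma_\ell=q_\ell$ on $[t_0,1]$, and let $\gamma_\ell(t)=q_\ell(t_0)(t/t_0)^a$ on $[0,t_0]$.

The function $-tq_\ell'/q_\ell=\ell t/(1+\mu\ell(1-t))$ is monotone on the interval where $q_\ell$ is used. In the last case it equals $-a$ at $t_0$. Hence $\gamma_\ell$ is $C^1$ on $(0,1]$, and $-t\gamma_\ell'/\gamma_\ell\ge-a$. Define

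$$U(\ell)=\int_0^1\gamma_\ell(t)\,dt .$$

Then $U\ge1/(1+a)$. Equality holds if $k=\infty$, and also if $\ell=-a$ is not regular. At regular points

$$U(\ell)=\frac{(1+(k-2)\ell)^{(k-1)/(k-2)}-1}{(k-1)\ell}, \tag{7}$$

with the limiting values when $\ell=0$ or $k=1,2$.

Formula (7) is the weight of Popovski's family [12]. For $k=0$, $3/2$ and $3$ it equals $E$, $2/(2-\ell)$ and $1+\ell/2$. At regular points and for these three values of k, part (a) below is the known fact that the methods of Euler, Halley and Chebyshev do not jump over the root [4], [6].

**Lemma 3.**

*(a) If $f\in\mathcal F(a,b,k)$, $x\ne\alpha$ and $\ell=L_f(x)$, then $\ell\in J$ and $W_f(x)\ge U(\ell)$. The inequality is strict if ℓ is not regular.*

*(b) For each regular $\ell\in J$, equality holds for some f in the class and some x with $L_f(x)=\ell$.*

*(c) Let $\ell\in J$, and suppose that $\ell\le0$ or $k=\infty$. The class contains odd $C^\infty$ functions $f_j$ on intervals $[-x_j,x_j]$ such that $L_{f_j}(x_j)\to\ell$ and $W_{f_j}(x_j)\to U(\ell)$.*

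*(d) Every $\ell\in J$ is a value of $L_f$ for some f in the class.*

*Proof:* Let $g=f^{-1}$, $y=f(x)$ and $\gamma(t)=g'(ty)/g'(y)$ for $0\le t\le1$. Then $\gamma>0$, $\gamma(1)=1$, and

$$W_f(x)=\int_0^1\gamma(t)\,dt,\qquad L_f(g(ty))=-\frac{t\gamma'(t)}{\gamma(t)}. \tag{8}$$

For finite k put $\varphi=(\gamma^\mu-1)/\mu$, or $\varphi=\log\gamma$ if $\mu=0$. With the derivatives of f taken at $g(ty)$, we have

$$\varphi''=\gamma^\mu y^2\,\frac{kf''^2-f'f'''}{f'^4}. \tag{9}$$

Conversely, every smooth positive γ with $\gamma(1)=1$ arises in this way: take $g(t)=\int_0^t\gamma$, $f=g^{-1}$ and $x=g(1)$. If γ is constant near 0, the odd extension of f is smooth and belongs to the same classes as f.

(a) By (8), $\gamma(t)t^{-a}$ is nonincreasing. For $k=\infty$ this gives $\gamma\ge\gamma_\ell$.

For finite k, the function φ is convex by (9), with $\varphi(1)=0$ and $\varphi'(1)=-\ell$. Thus $\varphi(t)\ge\ell(1-t)$. If $\mu<0$, then $\ell\le\varphi(0)<-1/\mu$, so ℓ is regular. Hence $\ell\in J$ in all cases.

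Since φ is an increasing function of γ, we get $\gamma\ge q_\ell$ wherever $q_\ell$ is used. In the last case of the definition, we also have $\gamma(t)\ge\gamma(t_0)(t/t_0)^a$ on $[0,t_0]$. Therefore $\gamma\ge\gamma_\ell$, and we integrate. If ℓ is not regular, then $\gamma_\ell(0)=0<\gamma(0)$, which gives strict inequality.

(b) Take $\gamma=q_\ell$. Then φ is affine, and $L_f$ runs monotonically from 0 to ℓ.

(c) First let $k=\infty$. Choose a smooth $z:[0,1]\to[-a,b]$ that vanishes near 0, is nonpositive on $[0,\varepsilon]$, equals $-a$ on $[\varepsilon,1-\varepsilon]$, and has $z(1)=\ell$. Put

$$\gamma(t)=\exp\int_t^1\frac{z(s)}s\,ds. \tag{10}$$

By (8), the values of $L_f$ are those of z. As $\varepsilon\to0$, γ tends boundedly to $t^a$.

Now let $k<\infty$ and $\ell\le0$, and let $\varphi_\ell$ correspond to $\gamma_\ell$. This function is affine where $\gamma_\ell=q_\ell$. On $[0,t_0]$ it has the form $(Ct^{a\mu}-1)/\mu$ with $C>0$ and $a\mu>1$. Being $C^1$, it is convex. It also satisfies

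$$0\le t\varphi'(t)\le a(1+\mu\varphi(t)), \tag{11}$$

which is the condition $-a\le L_f\le0$ written in terms of φ.

Let ω be a smooth probability density supported in $[1-\varepsilon,1]$, and set

$$\tilde\varphi(t)=\int\varphi_\ell(\max\{\theta t,\varepsilon\})\,\omega(\theta)\,d\theta .$$

This function is smooth, convex and constant near 0, and $1+\mu\tilde\varphi>0$. It satisfies (11), because these inequalities are preserved by the truncation, by dilations and by averaging.

Let γ be the positive function corresponding to $\tilde\varphi$, divided by its value at 1. This division changes $\tilde\varphi$ by an increasing affine map and leaves $t\gamma'/\gamma$ unchanged. So the resulting f belongs to the class. As $\varepsilon\to0$, we have $\gamma\to\gamma_\ell$ uniformly and $-\gamma'(1)\to\ell$. The claim follows from (8).

(d) For regular ℓ use (b), and for $k=\infty$ use (10). In the remaining case, $\ell<0$ and $-a$ is not regular, so $\gamma_{-a}(t)=t^a$. The function γ constructed in (c) for the value $-a$ equals $t^a$ near $t=1$. The corresponding $L_f$ therefore takes all values in $[-a,0]$. ■

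### C. Exact criterion for an arbitrary weight

**Theorem 1.** *Let V be continuous on J, with $V(0)=1$.*

*(a) The method (2) is monotone for every $f\in\mathcal F(a,b,k)$ if and only if $0<V\le U$ on J.*

*(b) It is error-reducing for every $f\in\mathcal F(a,b,k)$ if and only if $0<V\le2U$ on J, with $V<2U$ at the regular points.*

*(c) If V vanishes in J, then for some f in the class $F_V$ has a fixed point that is not a root. If $V(\ell)>2U(\ell)$ for some $\ell\in J$, and $\ell\le0$ or $k=\infty$, then $F_V$ has a cycle of period two for some odd $C^\infty$ function in the class.*

*Proof:* Sufficiency in (a) and (b) follows from (4) and Lemma 3(a).

If V is not positive on J, it vanishes at some $\ell\ne0$. By Lemma 3(d), there are f and $x\ne\alpha$ with $L_f(x)=\ell$, and then $F_V(x)=x$. This proves the necessity of $V>0$ and the first assertion of (c).

The upper bounds on V are necessary at regular points by Lemma 3(b). At the other points they are necessary by Lemma 3(c) and the continuity of V.

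For the last assertion, Lemma 3(c) gives an odd f and a point $x>0$ with $V(L_f(x))>2W_f(x)$. The ratio $F_V(\xi)/\xi$ is less than $-1$ at $\xi=x$ and tends to 0 as $\xi\to0$. So $F_V(\xi)=-\xi$ for some $\xi\in(0,x)$. Since $F_V$ is odd, $F_V(-\xi)=\xi$. ■

If the bound in (b) fails only at positive ℓ and k is finite, the theorem asserts that some step fails to reduce the error. It does not assert divergence.

### D. Global convergence of the sequences (Bp)

**Theorem 2.** *Let $I=[\alpha-R,\alpha+R]$ and $f\in C^3(I)$, with $f(\alpha)=0$, $f'\ne0$ and $f'f'''\le\frac32f''^2$ on I. The following statements are equivalent.*

*(i) Every method (Bp) converges on I.*

*(ii) The method (Bp) converges on I for infinitely many odd p.*

*(iii) $-2\le L_f\le\frac12$ on I.*

*(iv) Every method (Bp) is error-reducing on I.*

*The implication (iii) ⇒ (iv) also holds when I is not centred at α. The constant 3/2 is optimal: for each $k>3/2$, there is an odd $C^\infty$ function satisfying (iii) and $f'f'''\le kf''^2$ for which some $F_p$ has a cycle of period two.*

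*Proof:* Assume (iii), on any interval containing α. For $k=3/2$ we have $U(\ell)=2/(2-\ell)$. By Lemma 2,

$$0<V_p<1\le2U\ \text{ on }[-2,0),\qquad 0<V_p<2\le2U\ \text{ on }[0,\tfrac12].$$

Theorem 1(b) gives (iv). On a centred interval, (iv) implies (i) by Lemma 1. Clearly (i) implies (ii).

Suppose that (iii) fails, and recall that $L_f$ is continuous with $L_f(\alpha)=0$. If $L_f<-2$ somewhere, then $L_f$ takes the value $-a_p$ for all large odd p, by Lemma 2(c). Each such $F_p$ has a fixed point different from α.

If $L_f>1/2$ somewhere, choose x with $1/2<L_f(x)<1$. By Lemma 2(a), $|F_p(x)|\to\infty$, so $F_p(x)\notin I$ for all large p. In both cases (ii) fails.

For optimality we may assume $3/2<k<2$. Put $\nu=4-2k\in(0,1)$ and take $a=2$, $b=0$. Bernoulli's inequality $(1+t)^\nu<1+\nu t$ for $t>0$ gives

$$U(-2)=\int_0^1(1+\nu t)^{-2/\nu}dt<\int_0^1(1+t)^{-2}dt=\frac12 .$$

By Lemma 2(b), $V_{2j}(-2)\to M(2)=1$. Hence $V_p(-2)>2U(-2)$ for all large even p, and Theorem 1(c) gives the cycle. ■

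Theorem 2 applies, for example, to every polynomial with only real zeros, on any interval centred at a root and free of critical points. Indeed, $f'$ then has only real zeros, so $(f''/f')'\le0$ and $f'f'''\le f''^2$.

Under Chebyshev's weaker bound on $L_{f'}$, the optimal left endpoint changes.

**Corollary 1.** *Let $a_*\approx1.521$ be the real root of $s^3-s-2$. Every (Bp) is error-reducing on $\mathcal F(a_*,\frac12,3)$. If $a>a_*$, some (Bp) has a cycle of period two for a function in $\mathcal F(a,0,3)$.*

*Proof:* For $\ell>-1$ we have $2U=2+\ell$, which exceeds $V_p$ on $(-1,1/2]$ by Lemma 2. The points $\ell\le-1$ are not regular, and $2U\ge2/(1+a_*)$ there.

On $[3/2,2]$, the function M increases, because $M'(s)$ has the sign of $3-s-\sqrt{2s-3}$. Also, $M(s)-2/(1+s)$ has the sign of

$$(2s-3)(s+1)^2-(s-1)^2=2(s^3-s-2).$$

Since $3/2<a_*<5/3$, we have $V_0\le3/4<2/(1+a_*)=M(a_*)$ for $\ell\le-1$. Lemma 2(b) now gives $0<V_p\le2U$ on $[-a_*,-1]$, and Theorem 1(b) applies.

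For the second assertion we may assume $a_*<a\le2$. Then $V_{2j}(-a)\to M(a)>2/(1+a)=2U(-a)$, and Theorem 1(c) applies. ■

The next two theorems concern a fixed value of p, and I need not be centred at α.

**Theorem 3.** *Let $f\in C^3(I)$ with $f'f'''\le0$, and let p be odd. Then (Bp) converges on I if and only if $L_f>-a_p$ on I. In that case the convergence is monotone from both sides of α.*

*Proof:* For $k=0$ we have $U=E$ and $J\subset(-\infty,1/2)$. By Lemma 2, $0<V_p\le E$ on $(-a_p,1/2)$. If $L_f>-a_p$, compactness gives $f\in\mathcal F(a,b,0)$ with $a<a_p$, and Theorem 1(a) applies. Otherwise $L_f$ takes the value $-a_p$, and $F_p$ has a fixed point different from α. ■

For instance, $a_1\approx6.159$, since $-a_1$ is the real root of $\ell^3+4\ell^2-12\ell+8$.

**Theorem 4.** *Fix $p\ge0$, $a\ge0$ and $0\le b<1$. Consider all convex or concave $f\in C^2(I)$ with a root in I, $f'\ne0$ and $-a\le L_f\le b$. The clipped iteration (Bp) tends to α for all such f and I, and all $x_0\in I$, if and only if*

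$$V_p>0\ \text{ on }[-a,0]\qquad\text{and}\qquad a\,(V_p(b)-1)\le1. \tag{12}$$

*If (12) holds and f satisfies these hypotheses on all of $\mathbb R$, the unclipped iteration converges from every real starting point.*

*Proof:* Put $r=V_p(b)-1$, and assume (12). After a translation and reflections, we may suppose $\alpha=0$, $f'>0$ and $f''\ge0$. Choose $\sigma>0$ with $a\le\sigma$ and $\sigma r\le1$, and let N be as in Lemma 1.

Since $V_p(L_f)>0$, (4) shows that a step which does not cross 0 decreases N. It remains to examine the steps which cross 0.

Let $x>0$ and $F_p(x)<0$. By convexity $W_f(x)\ge1$, so $V_p(L_f(x))>1$ and $L_f(x)>0$. Then f is not affine on $[0,x]$, and $W_f(x)>1$. By (4) and Lemma 2(a), $|F_p(x)|<rx$. Hence $N(F_p(x))<x=N(x)$.

Let $x<0$ and $F_p(x)>0$. Then $a>0$, since otherwise f is affine on $[x,0]$ and $F_p(x)=0$. Formula (3) gives $V_p\le1$ for $\ell\le0$. Lemma 3(a), with $k=\infty$, gives $W_f(x)>1/(1+a)$. By (4), $F_p(x)<a|x|\le N(x)$.

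Lemma 1 now proves convergence. On $\mathbb R$, apply this to the invariant interval $\{N\le N(x_0)\}$.

Conversely, suppose that $V_p$ vanishes in $[-a,0]$. For $f(x)=x^2-1$, the function $L_f$ increases from $-\infty$ to 0 on $(0,1]$. A suitable interval $[x,1]$ then gives an admissible f for which $F_p$ has a fixed point that is not a root.

Finally, suppose that $ar>1$. We use (10) twice.

- Take $0\le z\le b$, with $z=0$ on $[0,1-\varepsilon]$ and $z(1)=b$. This gives an increasing convex function $f_+$ on $[0,x_+]$ whose step from $x_+$ ends at $-\rho x_+$. Here $\rho\to r$ as $\varepsilon\to0$.
- Take $-a\le z\le0$, with $z=0$ near 0, $z=-a$ on $[\varepsilon,1-\varepsilon]$ and $z(1)=0$. This gives an increasing concave function h on $[0,x']$ whose step from $x'$ ends at $-\rho'x'$. Here $\rho'\to a$.

Fix ε so small that $\rho,\rho'>0$ and $\rho\rho'>1$. By continuity, we can shorten $[0,x']$ until $\rho\rho'=1$. Replacing $h(x)$ by $Ah(Bx)$, with $A,B>0$, preserves the values of $L_h$ and $W_h$. So we can also arrange $x'=\rho x_+$ and $h'(0)=f_+'(0)$.

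Both functions are linear near 0. Therefore the function equal to $f_+(x)$ for $x\ge0$ and to $-h(-x)$ for $x\le0$ is smooth, convex and admissible. For this function $F_p$ exchanges $x_+$ and $-x'$. ■

For $a=0$, condition (12) holds for every p and every $b<1$. If $F_p$ is also increasing, no step crosses α, so the sequence is monotone and is never clipped. This special case is [1, Theorem 2].

## IV. Role of the parameter p

By [1, Theorem 3], the speed improves with p when $0\le L_f<1$ and the iteration functions are increasing. We now determine what this assumption means for f.

**Theorem 5.** *Let $f\in C^3(I)$.*

*(a) Suppose that $0\le L_f<1$ on I. The following are equivalent: $F_p$ is nondecreasing for every p; $F_p$ is nondecreasing for infinitely many p; $f'f'''\le0$ on I. In this case $L_f<1/2$, every (Bp) is monotone, and sequences with a common starting point satisfy $|x_n^{(p+1)}-\alpha|\le|x_n^{(p)}-\alpha|$.*

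*(b) Suppose that $f'(\alpha)f'''(\alpha)>0$. For every x sufficiently close to α with $L_f(x)>0$, all the methods jump over the root, and $|F_p(x)-\alpha|$ strictly increases with p.*

*Proof:* Differentiating (2), as in [1, Lemma 1], gives

$$F_p'=D_p(L_f)-V_p'(L_f)\frac{f^2f'''}{f'^3},\qquad D_p=1-(1-\ell)V_p-\ell(1-2\ell)V_p'. \tag{13}$$

Substitution of (3) and (6) yields

$$D_0=\frac{\ell^3}{2(1-\ell)^2},\qquad D_{p+1}=\ell\,(V_pD_p+V_{p+1}-V_p). \tag{14}$$

By Lemma 2(a), $D_p\ge0$ on $[0,1)$. For $0\le\ell<1/2$ we have $\ell V_p\le\ell E=1-\sqrt{1-2\ell}<1$ and $V_{p+1}-V_p\to0$. So (14) also gives $D_p(\ell)\to0$.

(a) If $f'f'''\le0$, then (13) gives $F_p'\ge0$ for all p.

Conversely, let $F_p'\ge0$ for infinitely many p. Since $V_p'\ge1/2$, we get $f^2f'''/f'^3\le2D_p(L_f)$ for these p. Letting $p\to\infty$ shows that $f'f'''\le0$ wherever $L_f<1/2$ (at α, by continuity).

Suppose that $L_f$ takes the value $1/2$, and let x be such a point nearest to α. Then $f'f'''\le0$ between α and x. Lemma 3(a) with $k=0$ gives $L_f(x)<1/2$, a contradiction. Hence $L_f<1/2$ and $f'f'''\le0$ throughout I.

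The methods are monotone because $0<V_p\le E\le W_f$. The comparison follows by the induction used in [1]. For $x_0>\alpha$ it reads

$$\alpha\le F_{p+1}(x_n^{(p+1)})\le F_{p+1}(x_n^{(p)})\le F_p(x_n^{(p)}),$$

and the other side is symmetric.

(b) By (13) and (14),

$$F_0'=\frac{L_f^3-f^2f'''/f'^3}{2(1-L_f)^2}.$$

Since $L_f^3=O(|f|^3)$, this is negative near α, except at α itself. So $V_0(L_f)>W_f$ there, by (4). Where $0<L_f<1$, the quantity $V_p(L_f)/W_f-1$ is therefore positive and strictly increasing in p. ■

Thus, apart from $f''\ne0$ and smoothness, the hypotheses of [1, Theorem 2] hold for the whole family exactly when $0\le L_f<1/2$ and $L_{f'}\le0$. Theorem 2 enlarges this range to $-2\le L_f\le1/2$ and $L_{f'}\le3/2$.

## V. Numerical illustrations

All values in this section come from closed formulas.

### A. Exact radii for the family

Table I gives the largest R such that every (Bp) converges on $[\alpha-R,\alpha+R]$, as determined by Theorem 2. Each function satisfies $f'f'''\le f''^2$ near these intervals.

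**Table I: Exact radius of convergence of the family.**

| $f(x)$ | α | $L_f(x)$ | R |
|---|---|---|---|
| $x^2-5x+6$ | 2 | $\frac12\left(1-(2x-5)^{-2}\right)$ | $\frac12(1-5^{-1/2})\approx0.276$ |
| $(x-1)^3-1$ | 2 | $\frac23\left(1-(x-1)^{-3}\right)$ | $1-4^{-1/3}\approx0.370$ |
| $x\ln x$ | 1 | $\ln x/(1+\ln x)^2$ | $1-e^{-1/2}\approx0.393$ |
| $e^x-1$ | 0 | $1-e^{-x}$ | $\ln2\approx0.693$ |
| $\sin x$ | 0 | $-\tan^2x$ | $\arctan\sqrt2\approx0.955$ |

The starting points 1.65 and 0.63, used in [1] for the second and third functions, lie within these radii. They are not covered by the theorem of [1], because $L_f<0$ there.

The failure for $L_f>1/2$ can also take the form of a cycle. Take $f(x)=x/(1-x)$ on $[-1,\beta]$, with $1/4<\beta<1/2$. Its Schwarzian derivative is zero, $L_f=2x$, and $F_p(x)=x-x(1-x)V_p(2x)$. On $(0,\beta]$ we have $F_p\le F_0<0$.

For large even p, Lemma 2 gives $F_p(\beta)<-1$ and $F_p(-1)>\beta$. Let ξ be the least positive point with $F_p(\xi)=-1$. Then $F_p(F_p(x))-x$ is negative for small $x>0$ and positive at ξ. So $F_p$ has a cycle of period two in $[-1,\beta]$.

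### B. Comparison with other third order methods

Table II lists the conditions given by Theorem 1(b). Each entry is necessary and sufficient for the method to be error-reducing on the whole class.

**Table II: Exact conditions on $\mathcal F(a,b,k)$.**

| Method | $k=3/2$ | $k=\infty$ (no third derivative) |
|---|---|---|
| Chebyshev | $a<2$ | $(1+a)(2+b)\le4$ |
| Halley | no restriction | $a+b\le1$ |
| Super Halley | $a<2\sqrt2+2$, $b<2\sqrt2-2$ | $b<1$, $(1+a)(2-b)\le4(1-b)$ |
| All (Bp) | $a\le2$, $b\le1/2$ | $a^2+2b\le1$ |

The first two entries of the column $k=3/2$ agree with the classical results. By Theorem 1(c), the last column is also exact for convergence on all intervals centred at the root.

Mukasa's weight satisfies $0<V(\ell)\le2/(2-\ell)$ for $\ell<2$ [11, Proposition 3.2]. Theorem 1(a) with $k=3/2$ therefore shows that the hypotheses $L_f\ge-9/2$ and $f''\ne0$ can be dropped from [11, Theorem 3.6], with the bound on $L_{f'}$ read as $f'f'''\le\frac32f''^2$.

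## VI. Conclusion

For a function with nonpositive Schwarzian derivative and no critical point on an interval centred at its root, the family (Bp) converges on that interval exactly when $-2\le L_f\le1/2$. The assumption on the Schwarzian cannot be relaxed to $f'f'''\le kf''^2$ for any $k>3/2$. The proof rests on the exact lower bound U for the weight that would reach the root in one step, and this bound also gives optimal conditions for every method of the form (2). For convex or concave functions, condition (12) is the optimal replacement, in terms of bounds on $L_f$, for the assumption that $F_p$ is increasing.
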